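# Which Language Models Stay Recurrent under Transduction?

Claude

*Autonomous unpublished manuscript*

## Abstract

A recurrent language model summarizes its context in a fixed number of real coordinates. Passing its output through a finite-state transducer gives a new language model, and we ask when that model is again recurrent. We allow any *tame* recurrence, a class that includes LSTMs and state-space models of any size, with arbitrary real weights and unlimited precision. Linear models, those of finite Hankel rank, have long been known to stay linear. We prove the converse: a language model stays recurrent under every probabilistic finite-state transducer only if it is linear. In fact, for each alphabet, one fixed transducer forces the state dimension to be of the order of the source's Hankel rank. For analytic, diagonally gated recurrences with gates in $(0,1)$, a deterministic transducer suffices. We also show that, for almost all weights in any analytic family of such gated models containing the one-unit softmax models, everyday transformations already destroy recurrence. These include DNA translation and lowercasing with two caseless symbols. For vocabularies with two reserved bytes, token-to-byte conversion preserves recurrence exactly when the vocabulary is uniquely decodable. In each negative case, every fixed tame recurrent architecture has a positive excess loss that no choice of weights removes.

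## 1 Introduction

A language model is trained over one set of units, but is often needed over another. Snæbjarnarson et al. (2026a) address this by composing the model with a finite-state transducer. Their algorithm tracks the source prefixes that could have produced the current target prefix, and sums their probabilities. This set can grow exponentially, so in practice it is pruned or subsampled (Snæbjarnarson et al., 2026b).

Consider a source model with a single hidden unit:

$$h\leftarrow\lambda_a h+b_a,\qquad \pi(a\mid h)\propto \exp(u_a h+\beta_a),\qquad 0<\lambda_a<1. \tag{1}$$

After lowercasing, the text `hello` has 32 readings, each with its own value of $h$ and its own probability. Must all of them be kept? For a hidden Markov model the answer is no, since the forward algorithm merges any number of readings into one vector. One might hope for a nonlinear analogue, or simply train a larger recurrent network on the lowercased output. We call the question of whether this is possible the **state closure problem**.

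This work answers it from both sides.

**Which models stay recurrent?** Under all probabilistic transducers, exactly the linear ones (Corollary 4.2). Nothing is assumed about the source, and the recurrence need only be tame (§2). For the gated models of §5, the same characterization holds with deterministic transducers (Corollary 5.2).

**Which transducers preserve recurrence?** Suppose a transformation can leave $N$ readings open and then pass two noncommuting strings through unambiguously. For almost every gated model in a family containing (1), the transduced model then needs at least $N-1$ state coordinates (Theorem 6.1). In particular, almost every model of the form (1), once lowercased, lies beyond every tame recurrent network, provided the alphabet has two caseless symbols.

The main obstacle is that there are only countably many contexts, so a single real number can store any of them. Counting gives no bound, and there is no continuous input to differentiate. We use the *lengths of runs* as inputs. A tame constraint that holds for all integer lengths must hold on an open set of real lengths. Analyticity then carries its consequences to lengths that are zero or negative. There, control symbols vanish and updates can be undone, which reduces the problem to algebra.

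## 2 Background

**Language models.** A **language model** $p$ is a probability distribution on $\mathcal X^*$, where $\mathcal X$ is a finite alphabet. Its **prefix probability** is $\vec p(x)=\sum_w p(xw)$. We write $\mathbb N=\{0,1,\dots\}$.

**Transducers.** For $f\colon\mathcal X^*\to\mathcal Y^*$, the **transduced model** $p\circ f$ is the law of $f(X)$ for $X\sim p$. Its prefix probability at $y$ is the mass of the **precover** $\mathcal P(y)=\{x: y\text{ is a prefix of }f(x)\}$. A **deterministic transducer** reads one symbol per arc, has one arc for each state and symbol, and emits a string on each arc. A **probabilistic transducer** is a finite-state transducer with nonnegative weights, possibly with $\varepsilon$-arcs, whose accepting paths on each input have total weight one. We use the same notation for its output law. Every total function computed by a finite-state transducer is a special case, since it has an unambiguous machine (Eilenberg, 1974).

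**Linear models.** For $\varphi\colon\mathcal X^*\to\mathbb R$, let $(T_u\varphi)(w)=\varphi(uw)$, so that $T_{uv}=T_vT_u$. The **Hankel space** of $p$ is $H=\operatorname{span}\{T_up:u\in\mathcal X^*\}$, and $\operatorname{rank}p=\dim H$. We call $p$ **linear** if its rank is finite. These are the models computed by real-weighted automata (Carlyle and Paz, 1971; Fliess, 1974).

**Tame sets.** A set or map is **tame** if it is first-order definable from real constants, arithmetic, order, $\exp$, and analytic functions restricted to compact boxes. Any finite composition of affine maps, products, ReLU, sigmoid, tanh, normalization and softmax is tame. This structure is o-minimal (van den Dries and Miller, 1994), and our proofs work equally in any o-minimal expansion of it. We use three standard facts.

- **(T1)** A tame subset of $\mathbb R$ is a finite union of points and intervals.
- **(T2)** Tame sets have a dimension, which does not increase under tame maps or closure. A tame subset of $\mathbb R^K$ has dimension $K$ exactly when it has interior. A tame set containing a smooth $r$-manifold has dimension at least $r$. For a projection, the base points with $e$-dimensional fibers form a tame set $B$, and the part above $B$ has dimension $\dim B+e$ (van den Dries, 1998, Ch. 4).
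- **(T3)** In a bounded tame family of compact sets of dimension at most $r$, every Hausdorff limit is tame and has dimension at most $r$ (Lion and Speissegger, 2004; van den Dries, 2005).

## 3 Recurrent Language Models

A **recurrent architecture** of state dimension $d$ consists of an initial state in $\mathbb R^d$, an update $\mathbb R^d\to\mathbb R^d$ for each symbol, and a readout from $\mathbb R^d$ to distributions on the symbols and EOS. All three are tame, jointly in the state and a finite vector of weights $\eta$. Multiplying next-symbol probabilities gives string probabilities $q_\eta(y)$.

The architecture **reaches** a language model $q$ if $q_{\eta_j}\to q$ pointwise for some sequence of weights. The **state dimension** $\dim q$ is the least $d$ for which some architecture reaches $q$, or $\infty$ if there is none. We call $q$ **recurrent** if $\dim q<\infty$. If $\dim q>d$, then Pinsker's inequality gives

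$$\inf_\eta \mathrm{KL}(q\,\|\,q_\eta)>0$$

for every architecture of state dimension $d$.

Some restriction like tameness is necessary. Otherwise the state could be an integer encoding the context, and the readout an infinite lookup table.

We first recall the classical closure property.

**Proposition 3.1.** *For every language model $q$, $\dim q\le\operatorname{rank}q$. If $f$ is a probabilistic transducer with $m$ states whose arcs emit at most one symbol, then $\operatorname{rank}(p\circ f)\le m\operatorname{rank}p$.*

*Proof.* Take the state after $y$ to be $T_yq$, written in a basis of the Hankel space. Updates are linear, and next-symbol probabilities are ratios of linear functionals.

For the second claim, cut each path emitting $yy'$ just after it emits the last symbol of $y$, or at its start if $y=\varepsilon$. Group the paths by the state at the cut. This writes the matrix $[(p\circ f)(yy')]$ as a sum of $m$ products $A\,[p(xx')]\,B$ with nonnegative factors. Truncating the sums over $x,x'$ gives rank at most $m\operatorname{rank}p$, and vanishing of minors passes to the limit. ∎

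### 3.1 From Integer Lengths to Derivatives

A **grid** is a product of $K$ infinite subsets of $\mathbb N$. An **interpolant** is an analytic function on $\mathbb R^K$ whose restriction to $[0,\infty)^K$ is tame.

**Lemma 3.2.** *A tame set containing a grid has interior. Hence an interpolant that vanishes on a grid is zero.*

*Proof.* For $K=1$, use (T1). For $K>1$, induction shows that infinitely many values of the first coordinate have fibers of dimension $K-1$. These values form a tame set, which therefore contains an interval. Now apply (T2). The second claim follows by analyticity. ∎

**Lemma 3.3 (Derivative test).** *Let $\dim q\le d$. Let $(v_w)$ be a family of strings and $(\Phi_w)$ a family of interpolants on $\mathbb R^K$. Suppose that for each $k$ in a grid there is a string $y(k)$ with*

$$\Phi_w(k)=q(y(k)v_w)\quad\text{for all }w.$$

*Then, at every $t\in\mathbb R^K$, the vectors $(\partial_j\Phi_w(t))_w$ for $1\le j\le K$ span a space of dimension at most $d+1$. The same holds with $\vec q$ in place of $q$.*

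*Proof.* Linear independence is witnessed on finitely many coordinates, so assume there are finitely many $w$. Take an architecture and weights $\eta_j$ that reach $q$. We have $q_\eta(yv_w)=z\,G_w(\eta,h)$. Here $z\in[0,1]$ is the probability of generating the prefix $y$, $h$ is the resulting state, and $G_w$ is tame.

Let $Z_\eta$ be the closure of the image of $(z,h)\mapsto(zG_w(\eta,h))_w$. These sets form a bounded tame family of dimension at most $d+1$. A subsequence of the $Z_{\eta_j}$ has a Hausdorff limit $Z$, which contains $(q(yv_w))_w$ for every $y$. By (T3), $Z$ is tame and has dimension at most $d+1$.

The tame set $\{t\ge0:\Phi(t)\in Z\}$ contains a grid, and so it contains an open set. On that open set the Jacobian of $\Phi$ has rank at most $d+1$, by (T2). Its minors of order $d+2$ are analytic, so they vanish everywhere.

For $\vec q$, we only need the probability of generating a prefix $y$ to converge to $\vec q(y)$. This follows from Fatou's lemma, applied both to the strings that extend $y$ and to those that do not. ∎

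## 4 A Transducer That Forces Linearity

Fix distinct symbols $c,s\in\mathcal X$. We call $p$ **stretchable** if, for all strings $u_0,\dots,u_K$ and all $e_1,\dots,e_K\in\{c,s\}$, the function

$$(k_1,\dots,k_K)\mapsto p(u_0e_1^{k_1}u_1\cdots e_K^{k_K}u_K)\tag{2}$$

on $\mathbb N^K$ is the restriction of an interpolant. The interpolant is unique by Lemma 3.2, so we may write real exponents in (2).

**Example 1 (Fillers).** Let $p$ be any language model, and let $c,s$ be new symbols. In each gap of a sampled string, including both ends, repeatedly insert $c$, insert $s$, or move on, each with probability $1/3$. The resulting model is $p^+(x')=3^{-|x'|-1}p(x)$, where $x$ is $x'$ without its fillers. It is stretchable, and $\operatorname{rank}p^+=\operatorname{rank}p$.

**Theorem 4.1.** *For each alphabet $\mathcal X\supseteq\{c,s\}$, there are a deterministic transducer $f$ and a constant $C$ such that every stretchable $p$ satisfies*

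$$\frac{\operatorname{rank}p-4}{3}\;\le\;\dim(p\circ f)\;\le\;C\operatorname{rank}p .$$

Filler insertion followed by $f$ is a probabilistic transducer. Example 1 and Proposition 3.1 therefore give our main characterization.

**Corollary 4.2.** *For each alphabet there is one probabilistic transducer $g$ for which the bounds of Theorem 4.1 hold for every language model $p$. The following are equivalent:*

1. *$p$ is linear.*
2. *Every probabilistic finite-state transduction of $p$ is recurrent.*
3. *$p\circ g$ is recurrent.*

### 4.1 The Construction

The transducer has three **tracks** and starts in track 1. Set $(\rho_1,\rho_2,\rho_3)=(1,2,1)$. An **instruction** is either STOP or a triple $(i,j,a)$, where $i\ne j$ are tracks and $a\in\mathcal X$. Assign the instructions to the residues modulo $M=6|\mathcal X|+1$.

In track $l$, the transducer rewrites a block as

$$c^{\rho_lk_1}\,s^{k_2}\,c^{2k_3}\,z\,s^{2k_4}\;\longmapsto\;\mathtt 1^{k_1}\mathtt 2^{k_2}\mathtt 3^{k_3}\mathtt 4^{k_4},\qquad k_1,\dots,k_4\ge1,\tag{3}$$

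where $k_2\bmod M$ names a triple $(i,j,a)$. The **payload** $z$ may be empty, in which case the track is unchanged. If $l=i$, it may instead be $a$, in which case the track becomes $j$. The output does not show which occurred.

If $k_2$ names STOP, the transducer reveals its track and copies the rest:

$$c^{\rho_lk_1}\,s^{k_2}\,c\,w\;\longmapsto\;\mathtt 1^{k_1}\mathtt 2^{k_2}\,\#_l\,c\,w .\tag{4}$$

Any violation of this format leads to a sink that emits $\bot$ on every symbol. The digits, $\#_l$ and $\bot$ are new symbols.

This machine is deterministic. It emits a digit after each complete group of input symbols, and it counts $k_2$ modulo $M$. A payload $c$ makes the third run odd, a payload $s$ makes the fourth run odd, and any other payload is seen directly. The new track is thus known when the next block begins. Every cycle emits output, so the exact algorithm of Snæbjarnarson et al. (2026a, §§5–6) applies to $f$.

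### 4.2 Proof of Theorem 4.1

The upper bound is Proposition 3.1, after splitting arcs with longer outputs. For the lower bound, suppose that $d=\dim(p\circ f)$ is finite. Let $\mathcal F=\mathbb R^{\mathcal X^*}$.

**Differentiating a run loses nothing.** Define a linear map $D\colon H\to\mathcal F$ by

$$(D\varphi)(w)=\partial_t\,\varphi(c^tw)\big|_{t=0}.$$

It is well defined because interpolants are unique. We claim that it is injective.

Suppose $D\varphi=0$. Fix $w$ and put $G(t)=\varphi(c^tw)$. For $k\in\mathbb N$, the function $G(t+k)$ is the interpolant for the suffix $c^kw$, so $G'(k)=0$. Lemma 3.2 makes $G$ constant. Since $p$ is summable, $G(k)\to0$. Hence $\varphi(w)=G(0)=0$.

**Blocks act as elementary matrices.** For a linear operator $R$ on $\mathcal F$ and $i\ne j$, let $E_{ij}(R)$ act on $(\varphi_1,\varphi_2,\varphi_3)\in\mathcal F^3$ by adding $R\varphi_i$ to $\varphi_j$. Its inverse is $E_{ij}(-R)$. Associate $E_{ij}(T_a)$ with the instruction $(i,j,a)$, and let $\Gamma$ be the group these operators generate. It preserves $H^3$. Put

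$$\mathbf e=(p,0,0),\qquad \Delta(\varphi_1,\varphi_2,\varphi_3)=(0,D\varphi_2,0),\qquad \tau(U)=U^{-1}\Delta U\mathbf e\quad(U\in\Gamma).$$

Fix a sequence of $n$ triples with operators $E_1,\dots,E_n$, and write $W_b=E_b\cdots E_1$. For each track $l$, consider the target prefixes

$$y_l(k)=\Big(\prod_{b=1}^n\mathtt 1^{k_{b1}}\mathtt 2^{k_{b2}}\mathtt 3^{k_{b3}}\mathtt 4^{k_{b4}}\Big)\,\mathtt 1^{k_{*1}}\mathtt 2^{k_{*2}}\,\#_l\,c^{k_{*3}} .$$

All exponents are positive, $k_{b2}$ names the $b$-th triple, and $k_{*2}$ names STOP. Thus $k$ ranges over a grid.

For $w\in\mathcal X^*$, the preimage of $y_l(k)w$ has one string for each legal payload sequence $z_1,\dots,z_n$ leading from track 1 to track $l$. The set of these sequences does not depend on $k$. By stretchability, $(p\circ f)(y_l(k)w)$ therefore has an interpolant $\Phi_{l,w}(t)$. We regard $\Phi(t)$ as an element of $\mathcal F^3$.

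At $t=0$ all runs disappear, and only the payloads and $w$ remain. A payload sequence contributes the quantity

$$\partial_t\,p(z_1\cdots z_{b-1}\,c^t\,z_b\cdots z_nw)\big|_{t=0}=(T_{z_b\cdots z_n}DT_{z_1\cdots z_{b-1}}p)(w)$$

to both $\partial_{b1}\Phi(0)$ and $\partial_{b3}\Phi(0)$. In the first, its coefficient is the value of $\rho$ on the track entering block $b$. In the second, its coefficient is 2. Hence

$$\partial_{b1}\Phi(0)-\tfrac12\partial_{b3}\Phi(0)=E_n\cdots E_b\,\Delta\,W_{b-1}\mathbf e=W_n\,\tau(W_{b-1}).$$

Apply Lemma 3.3 to each of the three components of $\Phi$. Since $W_n$ is invertible, we obtain

$$\dim\operatorname{span}\{\tau(W_0),\dots,\tau(W_n)\}\le3(d+1)\tag{5}$$

for every sequence of triples. To include $W_n$ in this list, append one more triple.

**From one sequence to the whole group.** Choose a sequence for which the span $L$ in (5) has the largest dimension, and let $W=W_n$. Extending the sequence cannot enlarge $L$. Hence $\tau(UW)\in L$ for every product $U$ of instruction operators.

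Now fix instruction operators $A_1,\dots,A_r$, and put $U=A_r^{m_r}\cdots A_1^{m_1}$. Since $E_{ij}(T_a)^m=E_{ij}(mT_a)$, both $U$ and $U^{-1}$ are polynomial in $(m_1,\dots,m_r)$. So is the image of $\tau(UW)$ in $\mathcal F^3/L$. This polynomial vanishes on $\mathbb N^r$, and therefore on $\mathbb Z^r$. As $\Gamma W=\Gamma$, we conclude that $\tau(\Gamma)\subseteq L$.

**Commutators reach every prefix.** For distinct tracks $i,l,j$, set $A=E_{il}(T_u)$ and $B=E_{lj}(T_a)$. Direct calculation gives

$$B^{-1}A^{-1}BA=E_{ij}(T_{ua}).$$

This is the identity behind the three-register simulation of Ben-Or and Cleve (1992). By induction on $|u|$, the group $\Gamma$ contains $E_{ij}(T_u)$ for all $i\ne j$ and all nonempty $u$. Therefore $L$ contains

$$\tau(E_{12}(T_u))=(0,DT_up,0)\qquad(u\ne\varepsilon).$$

These functions $T_up$ span a subspace of $H$ of codimension at most one, and $D$ is injective. Thus $\operatorname{rank}p-1\le\dim L\le3(d+1)$. ∎

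## 5 Sufficient Conditions for Stretchability

Many neural models are stretchable without any fillers. A **gated cascade** has a state $h\in\mathbb R^m$ and, for each symbol $a$, an update

$$F_a(h)_i=\lambda_{a,i}(h_1,\dots,h_{i-1})\,h_i+b_{a,i}(h_1,\dots,h_{i-1}),\qquad 0<\lambda_{a,i}<1.\tag{6}$$

The functions $\lambda_{a,i}$ and $b_{a,i}$ are analytic, and the next-symbol probabilities $\pi(\cdot\mid h)$ are positive and analytic. Equation (6) describes a stack of diagonally gated layers, the recurrence underlying minGRU (Feng et al., 2024) and Mamba (Gu and Dao, 2023).

By induction on $i$, the reachable states lie in a compact box that every update preserves. So the model is tame on that box, and its EOS probability is bounded below. It is therefore a recurrent language model. In an **analytic family** $(p_\theta)$, the functions above and the initial state are jointly analytic in a parameter $\theta$, which ranges over a connected open subset of a Euclidean space.

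**Lemma 5.1.** *For a gated cascade, the function (2) has an interpolant for arbitrary nonempty strings $e_1,\dots,e_K$. The same holds with $\vec p$ in place of $p$. In an analytic family, these interpolants are jointly analytic in $(\theta,t)$.*

*Proof.* See §A. ∎

Together with Theorem 4.1 and Proposition 3.1, this removes the randomness from Corollary 4.2.

**Corollary 5.2.** *A gated cascade over at least two symbols stays recurrent under every deterministic transducer if and only if it is linear.*

We will also need the form of the interpolants. For a nonempty string $e$, let $F_e$ be its update and $\pi(e\mid h)$ the probability of generating it from $h$. Let $o_e$ be the fixed point of $F_e$, and set

$$\gamma_e=-\log\pi(e\mid o_e),\qquad g_e(h)=\sum_{j\ge0}\big(\log\pi(e\mid F_e^jh)+\gamma_e\big).$$

In §A we embed the iterates of $F_e$ in a flow $F_e^t$. The interpolants are built from this flow and from

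$$\pi(e^t\mid h)=\exp\big(-\gamma_et+g_e(h)-g_e(F_e^th)\big).\tag{7}$$

## 6 The Readings Cannot Be Merged

The transducer of §4 was designed for its proof. We now turn to transformations that arise in practice.

We say that $f$ **keeps $N$ readings** if there are distinct source strings $x_1,\dots,x_N$, source strings $c,s$ with $cs\ne sc$, and target strings $y,\hat c,\hat s$ such that

$$\mathcal P(y\hat w)=\bigsqcup_{i=1}^N x_iw\,\mathcal X^*\tag{8}$$

for every finite sequence $w$ of $c$'s and $s$'s. Here $\hat w$ is the matching sequence of $\hat c$'s and $\hat s$'s. In the terminology of Snæbjarnarson et al. (2026a), (8) is a prefix decomposition with $N$ quotient elements and no remainder.

A **one-unit model** is a model of the form (1), started at $h=0$, whose softmax ranges over $\mathcal X\cup\{\mathrm{EOS}\}$.

**Theorem 6.1.** *Let $(p_\theta)$ be an analytic family of gated cascades that contains every one-unit model over its alphabet. For Lebesgue-almost every $\theta$, every transformation $f$ that keeps $N$ readings satisfies*

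$$\dim(p_\theta\circ f)\ge N-1 .$$

The hypothesis on the family holds, for example, when the first unit has freely adjustable gates and inputs, the initial state is zero, and a free affine softmax head reads the whole state.

*Proof.* There are only countably many choices of $c,s,x_1,\dots,x_N$, so we may fix one. For $K$ alternating runs, put

$$\Phi_w(\theta,t)=\sum_i\vec p_\theta(x_i\,c^{t_1}s^{t_2}c^{t_3}\cdots\,w).$$

By (8), at $k\in\mathbb N^K$ this is the transduced prefix probability of $y\hat c^{k_1}\hat s^{k_2}\cdots\hat w$. By Lemma 3.3, it suffices to find a nonzero $N\times N$ minor of the Jacobian in $t$.

For fixed $K$ and $t$, such a minor is analytic in $\theta$ by Lemma 5.1. If it is nonzero at one parameter value, then it is nonzero almost everywhere. Interpolants depend only on the distribution, so we may do the calculation in a one-unit model of our choice.

**Choosing the model.** Take the $u_a$ not all equal, and the numbers $\lambda_a,b_a$ algebraically independent over $\mathbb Q$. The state after $a_1\cdots a_n$ is $\sum_j b_{a_j}\prod_{l>j}\lambda_{a_l}$. Distinct strings give distinct polynomials, and hence distinct states. In particular, the states $h_1,\dots,h_N$ reached by the $x_i$ are distinct.

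Since $cs\ne sc$, the affine maps $F_c,F_s$ do not commute, so their fixed points differ. An affine change of coordinate makes $o_c=0$ and $o_s=1$. As $t$ ranges over $\mathbb R$, the flows $F_c^t$ and $F_s^t$ give all positive scalings about 0 and about 1.

Let $\Lambda(h)=\log\sum_a e^{u_ah+\beta_a}$. Then $\Lambda''\ge0$ and $\int\Lambda''=\omega$, where $\omega=\max u_a-\min u_a>0$. Let $G_j$ be the update along the first $j$ symbols of $ccc\cdots$, and let $\sigma_j$ be its slope. Differentiating the series for $g_c$ gives

$$g_c''=-\sum_{j\ge0}\sigma_j^2\,\Lambda''\circ G_j,\qquad \int g_c''=-\omega S_c,\qquad S_c=\sum_{j\ge0}\sigma_j .$$

The same holds for $s$. The infinite words $ccc\cdots$ and $sss\cdots$ differ because $cs\ne sc$. So $S_c$ and $S_s$ are rational functions of the $\lambda_a$, over $\mathbb Q$, with different power series. Algebraic independence gives $S_c\ne S_s$. Thus $\psi=g_s-g_c$ has an integrable second derivative, and $\int\psi''\ne0$.

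**A loop that changes only the weights.** Scale by $\frac12$ about 0, by $\frac23$ about 1, by $\frac32$ about 0, and by $2$ about 1. This is a sequence of four runs, two of them of negative length. It returns every state to itself:

$$h\mapsto \tfrac h2\mapsto\tfrac{h+1}3\mapsto\tfrac{h+1}2\mapsto h .$$

By (7), it multiplies the weight of state $h$ by $e^{\phi(h)}$, where

$$\phi(h)=\text{const}+\psi(\tfrac h2)-\psi(\tfrac{h+1}3)+\psi(\tfrac{h+1}2)-\psi(h).$$

Hence $\phi''$ is integrable, and $\int\phi''=(\frac12-\frac13+\frac12-1)\int\psi''\ne0$.

For $r<1$, scaling by $1/(1-r)$ about 0 and then by $1-r$ about 1 translates the state by $r$. Perform these two runs, then the loop, and then the two runs in reverse order with negated lengths. The outer weight factors cancel by (7). The result fixes every state and multiplies its weight by $e^{\phi(h+r)}$. We call it the **loop at $r$**. Its run lengths are smooth in $r$.

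**The weights move independently.** The functions $r\mapsto\phi'(h_i+r)$ are linearly independent on $r<1$. Indeed, a relation with coefficients $\nu_i$ extends to all $r$ by analyticity. Differentiating it and taking Fourier transforms gives

$$\widehat{\phi''}(\xi)\sum_i\nu_ie^{\mathrm ih_i\xi}=0 .$$

The first factor is nonzero near $\xi=0$, and the $h_i$ are distinct, so $\nu=0$.

We may therefore choose $r_1,\dots,r_N<1$ so that the matrix $[\phi'(h_i+r_j)]$ is invertible. The differences $\phi(h_i+r)-\phi(h_j+r)$ for $i\neq j$ are nonzero analytic functions. So we may also choose $r_0<1$ for which the numbers $\phi(h_i+r_0)$ are distinct.

**The futures are independent.** Suppose that $\sum_i\nu_i\pi(w\mid h_i)=0$ for all sequences $w$ of $c$'s and $s$'s. By Lemma 3.2, the same holds for runs of real length. Repeating the loop at $r_0$ gives $\sum_i\nu_ie^{n\phi(h_i+r_0)}=0$ for every $n\in\mathbb N$. This is a Vandermonde system, so $\nu=0$.

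**The Jacobian.** Concatenate the loops at $r_1,\dots,r_N$, inserting empty runs where needed so that $c$ and $s$ alternate. For the resulting lengths $t(r)$,

$$\Phi_w(t(r))=\sum_i\mu_i\,\pi(w\mid h_i),\qquad \mu_i=\vec p(x_i)\exp\sum_j\phi(h_i+r_j)>0 .$$

The derivative in $r_j$ is $\sum_i\phi'(h_i+r_j)\,\mu_i\,\pi(w\mid h_i)$. By the last two steps, these $N$ vectors are linearly independent. The chain rule shows that the Jacobian in $t$ has rank at least $N$. ∎

## 7 Applications

Throughout this section, $p$ belongs to a family as in Theorem 6.1 and lies outside its exceptional null set.

**From mixed case to lowercase.** Suppose the alphabet contains `a`, `A` and two caseless symbols $c,s$. The target $y=\texttt a^n$ keeps the $2^n$ readings $\{\texttt a,\texttt A\}^n$. So the lowercased model is not recurrent.

**From DNA to amino acids.** Lysine has the codons `AAA` and `AAG`. Methionine and tryptophan each have a single codon, $c=\texttt{ATG}$ and $s=\texttt{TGG}$. A run of $n$ lysines keeps $2^n$ readings. So the protein model is not recurrent.

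**From tokens to bytes.** Let $f$ replace each token by a nonempty byte string. A byte is **reserved** if it spells one token and occurs in no other. For example, `0xFE` and `0xFF` are reserved in a byte-level BPE vocabulary learned from valid UTF-8. The vocabulary is **uniquely decodable** if $f$ is injective.

**Corollary 7.1.** *For such a model $p$ and a vocabulary with two reserved bytes, $p\circ f$ is recurrent if and only if the vocabulary is uniquely decodable.*

*Proof.* Let the tokens $c,s$ spell the reserved bytes $\hat c,\hat s$. Suppose that $x\ne x'$ both spell $z$. Neither is a prefix of the other, so $y=z^n\hat c$ has at least $2^n$ preimages. Reserved bytes force token boundaries, so (8) holds with the $x_i$ ranging over $f^{-1}(y)$. Theorem 6.1 gives $\dim(p\circ f)=\infty$.

Conversely, suppose that $f$ is injective, and let $\ell$ be the length of the longest spelling. For each $0\le j<\ell$, at most one token string spells the current byte prefix without its last $j$ bytes. Store its source state and its prefix probability, using probability zero if it does not exist. Also store the last $\ell$ bytes. Each next-byte probability and each new stored value is obtained by extending these strings by one token, and the EOS probability comes from $j=0$. This is a tame recurrence of dimension at most $\ell(m+2)$. ∎

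A BPE vocabulary with at least one merge is never uniquely decodable.

## 8 Conclusion

We have shown that the linear models form the largest class of tame recurrent language models that is closed under probabilistic finite-state transduction. In the worst case over transducers, a nonlinear recurrence cannot bring the state dimension below the order of the source's Hankel rank. For generic gated models, the obstruction is already present in ordinary changes of units. In those cases no fixed recurrent architecture, however it is trained, reproduces the sum over readings that transduction computes.

## A Proof of Lemma 5.1

We use the Poincaré–Dulac theorem for contractions (Arnold, 1988, §25), in the following form. Suppose a real-analytic germ fixes 0 and all eigenvalues of its derivative there lie in $(0,1)$. Then it is real-analytically conjugate to a polynomial map $P$ that commutes with the semisimple part $S$ of its linear part.

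Fix a nonempty string $e$ and write $F=F_e$. The form (6) is preserved under composition and can be inverted one coordinate at a time. So $F$ is an analytic diffeomorphism of $\mathbb R^m$. Induction on the coordinates shows that all its orbits converge to one fixed point. The derivative there is triangular, with diagonal entries in $(0,1)$. The fixed point is analytic in $\theta$ by the implicit function theorem, and we move it to 0.

Let $C_r(F)$ be the operator of composition with $F$, acting on polynomials without constant term, modulo terms of degree above $r$. Its eigenvalues are products of eigenvalues of the derivative of $F$, so they lie in $(0,1)$.

**The flow.** Fix $\theta$, and take a local conjugacy $\kappa F=P\kappa$. Polynomial maps commuting with $S$ have bounded degree, since an eigenvalue of $S$ cannot equal a product of too many eigenvalues. For large $r$, all coefficients of the iterates $P^k$ are therefore entries of $C_r(P)^k$. They are linear combinations of terms $k^j\alpha^k$ with $0<\alpha<1$.

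Replace $k$ by a real $t$ to define $P^t$. The identity $P^{t+t'}=P^tP^{t'}$ holds on $\mathbb N^2$, and hence everywhere by Lemma 3.2. In particular, $P$ is invertible and all its orbits converge to 0.

The formula $\kappa=P^{-k}\kappa F^k$, for large $k$, now extends $\kappa$ to an analytic diffeomorphism of $\mathbb R^m$. Put $F^t=\kappa^{-1}P^t\kappa$. For $t\ge0$ and $h$ in a compact box, $P^t\kappa(h)$ stays bounded. So $F^t(h)$ is bounded and tame on that domain.

**Dependence on the weights.** The conjugacy need not be analytic in $\theta$, but we claim that the flow is. Let $J_t$ be the degree-$r$ Taylor polynomial of $F^t$ at 0. Its coefficients agree with entries of $C_r(F)^t=\exp(t\log C_r(F))$ on $\mathbb N$, and hence for all $t$. So $J_t$ is analytic in $(\theta,t)$.

Work in a small complex neighborhood of a given $(\theta,t)$. Choose a norm and a complex ball about 0 on which $|Fh|\le\delta|h|$ with $\delta<1$, and on which $F^{-1}$ is $B$-Lipschitz. Choose $r$ with $B\delta^{r+1}<1$.

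Since $F^t$ commutes with $F$, we have $F^{-1}J_tF-J_t=O(|h|^{r+1})$. This extends to complex parameters by analyticity. Consider the holomorphic maps $G$ on a smaller ball that satisfy $|G-J_t|\le A|h|^{r+1}$, with the distance $\sup|G-G'|/|h|^{r+1}$. If $A$ is large and the ball is small, then $G\mapsto F^{-1}GF$ preserves this space and contracts it by the factor $B\delta^{r+1}$.

The iterates starting from $J_t$ thus converge uniformly to a map that is holomorphic in $(\theta,t,h)$. The same estimate shows that at most one germ with Taylor polynomial $J_t$ commutes with $F$. For real parameters, the limit is therefore $F^t$. The identity $F^t=F^{-k}F^tF^k$ extends joint analyticity to all $h\in\mathbb R^m$.

**The probabilities.** Near any real $(\theta,h)$, finitely many iterations bring a complex neighborhood into the ball where $F$ contracts. So the series for $g_e$ converges geometrically and uniformly there, and $g_e$ is jointly analytic. For $t\in\mathbb N$, formula (7) telescopes to the true probability of generating $e^t$.

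The string or prefix probability of the pattern in (2) is a finite product of factors (7) and next-symbol probabilities. These are evaluated at states obtained by composing flows and updates. The product is thus analytic in $(\theta,t)$. For fixed $\theta$ and $t\ge0$, all intermediate states stay in a compact box. The product then uses only arithmetic, $\exp$ and restricted analytic functions, so it is tame. ∎

## B Related Work

Vieira et al. (2024) convert token models to character models. Snæbjarnarson et al. (2026a) extend this to transducers and give conditions under which each prefix decomposition is finite, and Snæbjarnarson et al. (2026b) give unbiased estimators. These works do not ask whether the decomposition can be replaced by a state of fixed dimension. Geh et al. (2024) show that marginalizing over tokenizations is computationally hard in the worst case. Our bounds concern state dimension, need no complexity assumption, and apply to individual models. Nowak et al. (2026) study the expressivity of recurrent language models by algebraic methods.

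The closest mathematical precedent is the theory of finite-dimensional filters. Sawitzki (1981) relates discrete-time filters to exponential families, in the tradition of the Darmois–Koopman–Pitman theorem. Hazewinkel, Marcus and Sussmann (1983) rule out such filters for the cubic sensor, following the Lie-algebraic program of Brockett and Mitter. Those arguments rely on real-valued observations. Section 6 follows their spirit, with run lengths supplying the continuous variables that a finite alphabet lacks. For finite alphabets, Blackwell (1957) and Jurgens and Crutchfield (2021) study the often fractal predictive states of hidden Markov models, which are linear in our sense.

Bounding state dimension by the dimension of a set of responses comes from realization theory (Sontag, 1979). Macintyre and Sontag (1993) applied o-minimality to neural networks. The maximal-span step of §4.2 is a standard device in geometric control (cf. Sussmann, 1973). Recovering a ring from its elementary matrices is also classical, and Kassabov and Sapir (2009) use it to rule out finite-dimensional linear representations. We know of no earlier converse to Proposition 3.1.

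## C Limitations

**Approximation.** We prove that each fixed architecture has a positive excess loss, but we do not estimate it. The loss may be tiny, since the proofs use long and improbable contexts. Architectures of growing size can approximate the transduced model arbitrarily well.

**Architectures.** The lower bounds do not cover full attention, whose state grows with the context. They also exclude operations that are not tame, such as sine on an unbounded domain.

**Deterministic transducers.** For arbitrary sources, our characterization uses a probabilistic transducer. The deterministic version assumes stretchability. We verify this for models with fillers and for gated cascades, but not for general LSTMs or for recurrences with complex eigenvalues. Theorem 6.1 further requires (8) and a family that contains the one-unit models. It holds for almost all weights, so it does not certify any particular trained checkpoint.
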